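# The Price of a Score: Tight Limits of Dataset Valuation Across Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset valuation assigns one score to each dataset, and a buyer with budget $k$ purchases from the top of the resulting list. The purchases at different budgets are therefore nested, although the best subsets need not be. We determine how much utility this costs for the kernel mean matching (KMM) model of post-training, over all possible valuation methods. After a necessary allowance for indivisibility, the optimal worst-case factor with $N$ datasets is $(1+o(1))\ln N/\ln\ln N$. It is exactly $4$ when gradients never conflict, and $(2+o(1))\ln\kappa$ when their cancellation is bounded by $\kappa$. We then study buyers who reweight their purchases, for whom no allowance is needed. The best polynomial-time approximation ratio is exactly $\gamma/(1+\gamma)$ unless $\mathrm{NP}=\mathrm{RP}$, where $\gamma$ is an eigenvalue parameter unaffected by duplicates. A single ranking attains at least four fifths of this ratio at every budget.

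## 1 Introduction

Buyers of post-training data must choose a few datasets from a large catalogue. Their real problem is subset selection, but valuation methods replace it by sorting: compute a score for each dataset and take the top $k$. Shapley values, datamodels and gradient alignment are all used this way (Ghorbani & Zou, 2019; Ilyas et al., 2022; Xia et al., 2024).

Zeng et al. (2026) make the goal explicit: the top $k$ datasets should have high utility. They model utility as a concave quadratic in the dataset gradients and obtain scores from its KMM relaxation. Their theorem bounds the estimation error of these scores. It does not bound the utility of the selection.

Such a bound faces an obstacle shared by every method. One list must serve all budgets, yet experiments show that the best data depend on the budget (Sorscher et al., 2022; Goyal et al., 2024). We ask how good the best possible list can be, and how to compute it.

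**Contributions.**

1. We determine the worst-case price of using scores as a function of market size and negative transfer, with the exact leading constant in three regimes (Thm. 4.1). The lower bounds apply to every valuation, including randomized ones with unlimited computation.
2. We give valuations that attain these prices. The guarantee in terms of $N$ holds for every smooth concave utility.
3. We determine the exact approximability of selecting and weighting $k$ datasets, and nearly attain it with one ranking (Thms. 4.2 and 4.3).
4. We show that sorting the KMM solution can lose an unbounded factor, whereas sampling from a KMM solution is optimal among polynomial-time methods.

## 2 Problem Setup

There are $N$ datasets with gradients $g_1,\dots,g_N\in\mathbb R^d$, the columns of a matrix $G$. Let $t$ be the target gradient, scaled to absorb the learning rate and curvature. Write
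$$K=G^\top G,\qquad \beta=G^\top t,\qquad g(S)=\sum_{i\in S}g_i,\qquad \operatorname{tr}(S)=\sum_{i\in S}K_{ii}.$$
Up to a positive factor, the second-order utility of Zeng et al. (2026) is
$$u(S)=\langle t,g(S)\rangle-\tfrac12\|g(S)\|^2. \tag{1}$$

We call $u(S)=\psi(g(S))$ a **smooth concave utility** if $\psi$ is concave, $\psi(0)=0$, and $\nabla\psi$ is $1$-Lipschitz. This includes (1). After rescaling, it also includes the exact one-step improvement of any smooth convex target loss.

### 2.1 Modeling Assumptions

**Selection by scores.** A valuation is a possibly random ranking of the datasets. Let $\mathrm{Top}_j$ be its first $j$ entries. The buyer may stop early, so the value at budget $k$ is
$$V_k=\max_{0\le j\le k}u(\mathrm{Top}_j).$$

**Benchmark.** For a constant $\sigma\ge0$, let
$$\mathrm{OPT}_k=\max_{|S|\le k}\{u(S)-\sigma\operatorname{tr}(S)\}.$$
The second term is an allowance for indivisibility. It vanishes as datasets are divided into many small equal shares. Without it, no valuation has a useful guarantee: for $\sigma=0$ the price defined next is at least $\lfloor N/2\rfloor$ (App. B.3).

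**Price of a score.** The price of a class of instances is the infimum of all $P$ such that every instance has a valuation with
$$\mathbb E V_k\ge \mathrm{OPT}_k/P\qquad\text{for all }k.$$

**Negative transfer.** Let $|K|$ be the entrywise absolute value of $K$. The *cancellation* of an instance is the least $\kappa\in[1,\infty]$ such that
$$x^\top|K|x\le\kappa^2\,x^\top Kx\qquad\text{for all }x\ge0.$$
Thus $\kappa=1$ exactly when all $K_{ij}\ge0$. In that case datasets may be arbitrarily redundant, but their gradients never conflict.

**Reweighting after purchase.** A buyer who can choose nonnegative training weights has utility
$$U(S)=\max_{w\ge0,\ \operatorname{supp}w\subseteq S}\{2\beta^\top w-w^\top Kw\}.$$
This is the reduction in the squared matching error $\|t-Gw\|^2$. It is unchanged by rescaling individual gradients, so for $U$ we assume $K_{ii}=1$. Put $U_k^*=\max_{|S|\le k}U(S)$ and
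$$\gamma_k=\min\{w^\top Kw:\ w\ge0,\ \|w\|_2=1,\ |\operatorname{supp}w|\le k\}.$$
Duplicating datasets does not change $\gamma_k$, and $\gamma_k=1$ whenever all $K_{ij}\ge0$.

## 3 Methodology

### 3.1 Sorting the KMM Solution

The KMM scores minimize $\|Gw-t\|^2$ subject to $\|w\|_1\le k$. Sorting them can fail even on a well-conditioned instance without negative transfer.

**Example.** Let $k\ge4$ and $n\ge6k$. Take $n$ similar datasets $g_i=(e_0+e_i)/\sqrt2$, and $k$ orthonormal datasets $f_j$ orthogonal to them. Set
$$t=\frac3n\sum_i g_i+\frac6n\sum_j f_j.$$
Here $\lambda_{\min}(K)=1/2$, and the displayed coefficients are the unique KMM solution. Its top $k$ entries are the $f_j$, so $V_k=0$, although $u(\{g_1\})>1$. Reweighting does not help: $U(\mathrm{Top}_k)=36k/n^2$, while $U(\{g_1\})>9/4$.

The useful direction has its weight spread over many similar datasets. Sorting overlooks it, but sampling in proportion to the weights would find it.

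### 3.2 Valuation by Purchase Paths

For $x\in[0,1]^N$, define the concave relaxation
$$\Phi(x)=\psi(Gx)-\tfrac12\sum_iK_{ii}x_i,\qquad v(s)=\max\{\Phi(x):x\in[0,1]^N,\ \|x\|_1\le s\}.$$
The function $v$ is concave and nondecreasing, with $v(0)=0$. For $\sigma\ge\frac12$ we have $v(k)\ge\mathrm{OPT}_k$.

A *purchase path* is a continuous, coordinatewise nondecreasing curve $x(\tau)$ on a compact interval, starting at $0$. Any path that stays away from the upper boundary can be converted into scores.

**Lemma 3.1 (Sampling a path).** *Let $x(\tau)$ be a purchase path in $[0,1-\eta]^N$. There is a random ranking such that, for every integer $m\ge1$ and every $\tau$ with $\|x(\tau)\|_1\le\eta m$,*
$$\mathbb E V_m\ge\min_{\tau'\ge\tau}\Phi(x(\tau')).$$

We use three constructions.

- **Arbitrary negative transfer.** Solve the relaxation at $L\approx\ln N/\ln\ln N$ geometrically spaced budgets. Buy about a $1/L$ share of each solution, in order.
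- **Bounded cancellation.** Buy shares of the solutions at a constant rate per logarithmic increase in value. Once an old solution is much less valuable than the current one, its shares may be truncated.
- **No negative transfer.** Starting from $S=\emptyset$, repeatedly add the dataset that maximizes
$$m_i(S)=\beta_i-K_{ii}-2\langle g_i,g(S)\rangle, \tag{2}$$
as long as this quantity is positive. Place the remaining datasets last. This is the greedy rule for (1) with its redundancy penalty doubled.

### 3.3 Valuation for Buyers Who Reweight

For $s>0$, let $w_s$ be the minimum-norm maximizer of the convex quadratic program
$$f(s)=\max_{w\ge0}\Big\{2\beta^\top w-w^\top Kw-\frac{\|w\|_1^2}{s}\Big\}. \tag{3}$$
Each $w_s$ solves nonnegative KMM with radius $\|w_s\|_1$. We assume that some $\beta_i$ is positive, since otherwise $U\equiv0$. Then $w_s\ne0$, and we set $p_s=w_s/\|w_s\|_1$.

- **Known budget $k$.** Draw $k$ datasets independently from $p_k$.
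- **All budgets.** For $j=1,\dots,N$, independently draw $s_j$ uniformly from $(2j-2,2j]$ and then a dataset from $p_{s_j}$. Rank datasets by first appearance, placing undrawn ones last.

**Computational complexity.** Given $K$ and $\beta$, the greedy rule takes $O(N^2)$ time. The first construction of Sec. 3.2 solves $L$ convex programs. The two rules above solve one and $N$ quadratic programs, respectively. We state guarantees for exact solutions.

## 4 Main Results

Let $P(N,\kappa)$ be the price for utility (1) over instances with at most $N$ datasets and cancellation at most $\kappa$. An argument of $\infty$ removes that restriction.

**Theorem 4.1 (The price of a score).** *Fix $\sigma\ge\frac12$. For $N\ge16$,*
$$P(N,\kappa)=\Theta\Big(\min\Big\{1+\ln\kappa,\ \frac{\ln N}{\ln\ln N}\Big\}\Big).$$
*The leading constants are as follows.*

*(a) $P(N,\infty)=(1+o(1))\ln N/\ln\ln N$. If the buyer receives $V_{Ck}$ in place of $V_k$, for an integer $1\le C\le N^{o(1)}$, the price is*
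$$(1+o(1))\frac{\ln N}{\ln(C\ln N)}.$$
*These upper bounds hold for every smooth concave utility.*

*(b) $P(\infty,\kappa)=(2+o(1))\ln\kappa$ as $\kappa\to\infty$.*

*(c) If $\sigma\ge1$, then $P(\infty,1)=4$, and the deterministic rule (2) attains it.*

*All lower bounds hold with gradients in $\mathbb R^3$.*

**Remark.** Redundancy alone costs a constant factor. Negative transfer makes the price unbounded, even if the buyer may overspend by a polylogarithmic factor. In the hard instance, every good bundle needs the same corrective data, and a ranking must ration those data among all budgets. See Apps. A and B for the proof.

**Theorem 4.2 (Selecting and weighting).** *The rules of Sec. 3.3 satisfy the following.*

*(a) The known-budget rule returns a set $S$ with $|S|\le k$ and*
$$\mathbb E\,U(S)\ge\frac{\gamma_k}{1+\gamma_k}\,U_k^*.$$

*(b) The single ranking satisfies, for every $k$,*
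$$\mathbb E\,U(\mathrm{Top}_k)\ge\frac45\cdot\frac{\gamma_k}{1+\gamma_k}\,U_k^*.$$
*If all $K_{ij}\ge0$, it achieves $0.429\,U_k^*$.*

*(c) With no condition on $\gamma_k$, the same ranking satisfies, for every $k$ and every $w\ge0$,*
$$\|t\|^2-\mathbb E\,U(\mathrm{Top}_k)\le\|t-Gw\|^2+\frac{1.6\,\|w\|_1^2}{k}.$$

**Theorem 4.3 (Computational optimality).** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm that returns at most $k$ datasets can achieve either of the following, even when $k$ is given.*

*(a) $\mathbb E\,U(S)\ge\big(\frac{\gamma}{1+\gamma}+\eta\big)U_k^*$ on all instances with $\gamma_k\ge\gamma$, for a fixed rational $\gamma\in(0,1]$ and fixed $\eta>0$.*

*(b) $\mathbb E\,u(S)\ge\mathrm{OPT}_k$ on all instances, for a fixed $\sigma<\frac12$.*

*For (b), and for (a) with $\gamma=1$, the hard instances have all $K_{ij}\ge0$.*

**Remark.** Without negative transfer, the approximation threshold for selecting and weighting is exactly $1/2$, and one ranking reaches $0.429$ at all budgets. See Apps. C and D for the proofs.

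## 5 Related Work

**Data Valuation and Selection.** Wang et al. (2024) show that Shapley-based selection can be no better than random for unrestricted utilities. Hu et al. (2024) analyze failures of influence-based subset selection. These results concern particular scores, whereas Thm. 4.1 optimizes over all scores. Nayak et al. (2026) report that the preferred instruction-selection algorithm can change with the budget.

**Incremental Optimization.** Greedy selection attains $1-1/e$ at every budget for monotone submodular functions (Nemhauser et al., 1978). Bernstein et al. (2022) obtain a constant ratio for a broader monotone class. Utility (1) is not monotone and, under negative transfer, is not submodular. Our geometric and log-uniform spacing of budgets is borrowed from online bidding (Chrobak et al., 2008). Doubling a marginal cost comes from online allocation with production costs, where the constant $4$ also arises (Blum et al., 2011; Huang & Kim, 2015).

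**Sparse Approximation.** Guarantees for gradient matching and signed regression typically use restricted eigenvalues that vanish on duplicates (Das & Kempe, 2011; Killamsetty et al., 2021). Our parameter $\gamma_k$ avoids this by restricting to nonnegative weights. Sampling from a convex solution is Maurey's method (Pisier, 1981). Barron et al. (2008) prove a deterministic counterpart of Thm. 4.2(c), for signed greedy approximation, with constant $4$. Our hardness proof builds on Feige (1998). A related factor of $2$ appears for quadratic congestion costs (Paccagnan & Gairing, 2021).

## 6 Conclusion

We determined how well one score per dataset can solve budgeted selection in the KMM model. Redundancy costs a constant factor, negative transfer costs a logarithmic factor, and sampling from KMM is computationally optimal for buyers who reweight.

The best constant for a single ranking with reweighting remains open, between $4/5$ and $1$ times the threshold. Our results treat gradients as known. They do not cover nonconvex multistep training or protocols that force the buyer to take exactly $k$ datasets.

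## A Upper Bounds on the Price

**Proof Sketch.** Independent draws reproduce any purchase path with variance covered by the allowance. It then suffices to construct paths that stay valuable. We repeatedly use the following consequence of concavity and $\Phi(0)=0$:
$$\Phi\Big(\sum_j\lambda_jy_j\Big)\ge\sum_j\lambda_j\Phi(y_j)\qquad\text{if }\lambda_j\ge0,\ \sum_j\lambda_j\le1. \tag{4}$$
The same holds for integrals.

### A.1 Proof of Lemma 3.1

Put $H_i(\tau)=-\ln(1-x_i(\tau))$, so that $\|H(\tau)\|_1\le\|x(\tau)\|_1/\eta$. Let $\tau_m$ be the last time at which $\|H(\tau)\|_1\le m$. By continuity,
$$\|H(\tau_m)-H(\tau_{m-1})\|_1\le1.$$
The numbers
$$p_{m,i}=1-e^{-(H_i(\tau_m)-H_i(\tau_{m-1}))}$$
therefore sum over $i$ to at most $1$.

At step $m$, independently draw dataset $i$ with probability $p_{m,i}$, and draw nothing with the remaining probability. Rank datasets by first appearance. The set $S_m$ drawn in the first $m$ steps is a prefix of size at most $m$, and $\Pr(i\in S_m)=x_i(\tau_m)$.

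Reveal the draws one at a time. The $l$-th increment of the Doob martingale of $g(S_m)$ is
$$\sum_i c_{l,i}\big(\mathbf 1\{\text{draw }l\text{ is }i\}-p_{l,i}\big)g_i,\qquad c_{l,i}=\mathbf 1\{i\notin S_{l-1}\}\prod_{l<l'\le m}(1-p_{l',i}).$$
Since at most one dataset is drawn, its conditional second moment is at most
$$\sum_i p_{l,i}c_{l,i}^2K_{ii}\le\sum_ip_{l,i}\mathbf 1\{i\notin S_{l-1}\}K_{ii}.$$
Taking expectations and summing over $l$ gives
$$\mathbb E\|g(S_m)-Gx(\tau_m)\|^2\le\sum_iK_{ii}x_i(\tau_m).$$
Smoothness of $\psi$ now yields $\mathbb E\,u(S_m)\ge\Phi(x(\tau_m))$. Finally, $\|x(\tau)\|_1\le\eta m$ implies $\tau\le\tau_m$. ∎

### A.2 Upper Bound in Theorem 4.1(a)

Fix $\eta\in(0,1)$ and set
$$L=\Big\lceil\frac{(1+\eta)\ln N}{\ln(C\ln N)}\Big\rceil,\qquad B=\Big\lfloor\frac{\eta CL}{2}\Big\rfloor,\qquad \lambda=\frac{1-\eta}{L}.$$
Then $\ln B=(1-o(1))\ln(C\ln N)$. For large $N$ we therefore have $B\ge2$ and $B^L\ge N$.

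Let $y_j$ attain $v(B^j)$. Form a piecewise linear path by adding $\lambda y_1,\dots,\lambda y_L$ in order. It stays in $[0,1-\eta]^N$.

Given $k\le N$, choose $j\le L$ with $B^{j-1}\le k\le B^j$. At the end of phase $j$,
$$\|x\|_1\le2\lambda B^j\le\eta CB^{j-1}\le\eta Ck.$$
Every $\Phi(y_l)$ is nonnegative. By (4), this point and all later points have $\Phi\ge\lambda v(B^j)\ge\lambda\,\mathrm{OPT}_k$. Lemma 3.1 gives $\mathbb EV_{Ck}\ge\lambda\,\mathrm{OPT}_k$. Letting $\eta\to0$ proves the bound.

For bounded $N$, the same construction with a large constant $L$ gives a constant price. ∎

### A.3 Upper Bound in Theorem 4.1(b)

For utility (1), $\Phi(x)=b^\top x-\frac12\|Gx\|^2$ with $b_i=\beta_i-K_{ii}/2$. Let $b^-$ denote the negative part of $b$. We may assume $v(N)>0$.

For $0<\nu\le v(N)$, let $s(\nu)$ be the least budget with $v(s(\nu))=\nu$. Let $y(\nu)$ be the minimum-norm maximizer at that budget. Concavity of $v$ makes $s(\nu)/\nu$ nondecreasing.

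Decreasing a coordinate of $y=y(\nu)$ preserves feasibility. Hence $b_i\ge(Ky)_i$ whenever $y_i>0$. This gives $b^\top y\ge\|Gy\|^2$, and therefore
$$\|Gy\|^2\le2\nu,\qquad (b^-)^\top y\le y^\top|K|y\le2\kappa^2\nu. \tag{5}$$

Fix $\eta<1/15$ and define
$$\lambda=\min\Big\{\eta,\ \frac{1-\eta}{\ln(\kappa^2/\eta)}\Big\},\qquad x(\nu)=\min\Big\{1-\eta,\ \lambda\int_0^\nu y(r)\frac{dr}{r}\Big\},$$
where the second minimum is coordinatewise. This is a purchase path, and $\|x(\nu)\|_1\le\lambda s(\nu)$.

Split the integral at $\nu_0=\eta\nu/\kappa^2$:
$$R=\lambda\int_{\nu_0}^\nu y(r)\frac{dr}r,\qquad Q=\lambda\int_0^{\nu_0}y(r)\frac{dr}r.$$
The total weight in $R$ is at most $1-\eta$. Thus $x(\nu)=R+z$ for some $0\le z\le Q$, so truncation affects only the old part. From (4) and (5),
$$\Phi(R)\ge(1-\eta)\lambda\nu,\qquad b^\top z\ge-2\eta\lambda\nu,\qquad \|GR\|^2\le8\lambda^2\nu,$$
and
$$\|Gz\|^2\le Q^\top|K|Q\le\kappa^2\|GQ\|^2\le8\eta\lambda^2\nu.$$
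Consequently,
$$\begin{aligned}
\Phi(x(\nu))&=\Phi(R)+b^\top z-\langle GR,Gz\rangle-\tfrac12\|Gz\|^2\\
&\ge(1-3\eta)\lambda\nu-12\lambda^2\nu\ \ge\ (1-15\eta)\lambda\nu.
\end{aligned}$$
At $\nu=v(k)$ we have $\|x(\nu)\|_1\le\eta k$. Lemma 3.1 gives $\mathbb EV_k\ge(1-15\eta)\lambda\,\mathrm{OPT}_k$.

For fixed $\eta$, the price is thus $O(1+\ln\kappa)$. Letting $\kappa\to\infty$ and then $\eta\to0$ gives $(2+o(1))\ln\kappa$. ∎

### A.4 Upper Bound in Theorem 4.1(c)

Let $S$ be the greedy set after $k$ steps, or at termination if that comes first. Record the value of (2) at each insertion. These gains are positive and sum to
$$D=\langle t,g(S)\rangle-\|g(S)\|^2\ge0.$$
Since all $K_{ij}\ge0$, each $m_i$ is nonincreasing as the set grows.

We claim that $\sum_{i\in T}m_i(S)\le D$ whenever $|T|\le k$.

- If $i\in T\cap S$, then $m_i(S)$ is at most the recorded gain of $i$.
- If the rule has terminated, every $i\notin S$ has $m_i(S)\le0$.
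- Otherwise $|S|=k$, so $|T\setminus S|\le|S\setminus T|$. For $i\notin S$, the value $m_i(S)$ is at most every recorded gain. We can therefore charge $T\setminus S$ injectively to $S\setminus T$.

The claim and the inequality $2\langle g(T),g(S)\rangle\le\frac12\|g(T)\|^2+2\|g(S)\|^2$ give
$$u(T)-\operatorname{tr}(T)\le D+2\|g(S)\|^2\le4\big(D+\tfrac12\|g(S)\|^2\big)=4u(S).\qquad∎$$

## B Lower Bounds on the Price

A *group* of size $n$ with total gradient $h$ consists of $n$ datasets, each with gradient $h/n$. For each instance below, we bound a sum of normalized values for every deterministic ranking. Taking expectations gives the same bound for random rankings.

### B.1 A Shared Corrective Group

Fix $a>1$, $\eta\in(0,1/4)$ and integers $L,C\ge1$. Put
$$v_j=a^j,\quad M^2=\frac{4v_L}{\eta^2},\quad \varepsilon^2=\frac{\eta}{v_L},\quad B=\Big\lceil\frac{2CLa}{\eta}\Big\rceil,\quad n_j=\Big\lceil\frac{\sigma M^2}{\eta}\Big\rceil B^j.$$
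Group $0$ has size $n_0$ and total gradient $Me_1$. For $1\le j\le L$, group $j$ has size $n_j$ and total gradient
$$-Me_1+\sqrt{\eta v_j}\,e_2+\varepsilon v_je_3.$$
The target is $t=e_3/\varepsilon$.

**The benchmark is large.** Groups $0$ and $j$ together have size $k_j=n_0+n_j\le2n_j$. Their utility is at least $(1-\eta)v_j$, and their allowance is at most $3\eta$. Hence
$$\mathrm{OPT}_{k_j}\ge(1-4\eta)v_j.$$

**Every ranking must ration group $0$.** Suppose a set $T$ contains a fraction $b_j$ of group $j$, and let $b=\sum_{j\ge1}b_j$. Then
$$u(T)\le\sum_{j\ge1}b_jv_j-\tfrac12M^2(b_0-b)^2.$$
If $u(T)\ge0$ and $b>1$, then $b_0\le1$ gives $(b-1)^2/b\le\eta^2/2$. Thus every set of nonnegative utility has $b\le1+\eta$.

Let $T_j$ be the shortest prefix attaining $V_{Ck_j}$. These sets are nested and have nonnegative utility. Write $b_l^*$ for the fractions in $T_L$.

The alignment per dataset, $v_l/n_l$, decreases with $l$. Groups $l>j$ therefore contribute at most
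$$2Cn_j\frac{v_{j+1}}{n_{j+1}}\le\frac{\eta v_j}{L}$$
to the linear term of $u(T_j)$. Groups $l\le j$ contribute at most $\sum_{1\le l\le j}b_l^*v_l$. Summing over budgets,
$$\sum_{j=1}^L\frac{V_{Ck_j}}{v_j}\le\frac{1+\eta}{1-1/a}+\eta\le\frac{1+2\eta}{1-1/a}.$$
The price on this instance is therefore at least
$$\frac{1-4\eta}{1+2\eta}\Big(1-\frac1a\Big)L. \tag{6}$$

**Size.** For fixed $a,\eta,\sigma$, the logarithm of the number of datasets is at most $L(\ln(CL)+O(1))$. For large $N$ we may thus take
$$L=\Big\lfloor\frac{(1-\eta)\ln N}{\ln(C\ln N)}\Big\rfloor.$$
Choose $a=1/\eta$ and let $\eta\to0$. Then (6) proves the lower bound in (a).

**Cancellation.** For any $x\ge0$, let $b_j$ now denote its average on group $j$, and again let $b=\sum_{j\ge1}b_j$. Then
$$x^\top Kx\ge M^2(b_0-b)^2+\eta b^2.$$
Negative entries of $K$ occur only between group $0$ and the other groups. Hence
$$x^\top|K|x-x^\top Kx=4M^2b_0b\le6M^2b^2+2M^2(b_0-b)^2\le\frac{6M^2}{\eta}\,x^\top Kx.$$
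The squared cancellation is at most $25a^L/\eta^3$. Taking $C=1$ and $L=\lfloor\log_a(\eta^3\kappa^2/25)\rfloor$ in (6), then letting $\kappa\to\infty$, $a\downarrow1$ and $\eta\to0$, proves the lower bound in (b).

For the joint statement, take $a=2$, $\eta=1/10$ and $C=1$. Both restrictions hold for some
$$L\ge c\min\{\ln\kappa,\ \ln N/\ln\ln N\}-O(1),$$
where $c>0$ is a constant. When this quantity is bounded, use $P(N,\kappa)\ge1$, which follows from one dataset with $\beta_1=1$ and $K_{11}\to0$. Together with Apps. A.2 and A.3, this proves the $\Theta$ bound. ∎

### B.2 Lower Bound in Theorem 4.1(c)

Fix $a>1$ and $B\ge a^2$, with $B$ an integer. For $1\le j\le L$, let $h_j=a^j$. Group $j$ has size $n_j=B^j$ and total gradient $h_je_1+\varepsilon h_j^2e_2$. The target is $t=e_2/\varepsilon$.

All Gram entries are positive. Buying group $j$ shows that
$$\mathrm{OPT}_{n_j}\ge(1-o(1))h_j^2/2\qquad\text{as }\varepsilon\to0,\ B\to\infty.$$

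Let $T_j$ be the shortest prefix attaining $V_{n_j}$, and let $b_l^{(j)}$ be its fraction of group $l$. Define
$$\alpha_j=h_j^{-2}\sum_{l\le j}b_l^{(j)}h_l^2,\qquad z_j=h_j^{-1}\sum_{l\le j}b_l^{(j)}h_l,$$
with $\alpha_0=z_0=0$. Later groups add at most $a^2h_j^2/B$ to the linear term and can only increase the penalty. Hence
$$V_{n_j}/h_j^2\le\alpha_j-\tfrac12z_j^2+a^2/B.$$

The fractions $b_l^{(j)}$ are nondecreasing in $j$, and $h_l\le h_j$ for $l\le j$. It follows that
$$\alpha_j-\alpha_{j-1}/a^2\le z_j-z_{j-1}/a.$$
Summing, and using $z_L\le a/(a-1)$, gives
$$\sum_j\alpha_j\le\frac a{a+1}\sum_jz_j+O_a(1).$$
Since $cz-z^2/2\le c^2/2$, we obtain
$$\frac1L\sum_j\frac{V_{n_j}}{h_j^2/2}\le\Big(\frac a{a+1}\Big)^2+O_a(1/L)+\frac{2a^2}{B}.$$
Let $\varepsilon\to0$ and $B\to\infty$, then $L\to\infty$, then $a\downarrow1$. The right side tends to $1/4$. ∎

### B.3 The Allowance Is Necessary

Let $\sigma=0$ and $L=\lfloor N/2\rfloor$. Take datasets $c_0,\dots,c_{L-1}$ with gradients $Me_0,\dots,Me_{L-1}$. Take datasets $q_1,\dots,q_L$, where $q_j$ has gradient
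$$-M(e_0+\dots+e_{j-1})+\varepsilon a^je_L.$$
Set $t=e_L/\varepsilon$.

For large $M$, a set of nonnegative utility must cancel the first $L$ coordinates exactly. The only nonempty sets that do so are
$$S_j=\{c_0,\dots,c_{j-1},q_j\}.$$
They have size $j+1$, and $u(S_j)\to a^j$ as $\varepsilon\to0$.

No $S_j$ contains another, so at most one is a prefix of any ranking. Hence $\sum_jV_{j+1}/a^j\le a/(a-1)$. Letting $a\to\infty$ gives price at least $L$. ∎

## C Proof of Theorem 4.2

We first compare (3) with the best subset. Write $\gamma=\gamma_k$, and assume $\gamma>0$, since (a) and (b) are otherwise trivial.

Let $w^*$ attain $U_k^*$. Optimality under rescaling gives $\beta^\top w^*=w^{*\top}Kw^*=U_k^*$. Therefore
$$\|w^*\|_1^2\le k\|w^*\|_2^2\le kU_k^*/\gamma.$$
Substituting the best multiple of $w^*$ into (3) yields
$$f(s)\ge\frac{\gamma s}{\gamma s+k}\,U_k^*. \tag{7}$$

Suppose $Y=\sum_ja_jg_{i_j}$, where the pairs $(a_j,i_j)$ are independent, $a_j\ge0$, and every $i_j$ lies in $S$. Since the gradients have unit norm,
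$$\mathbb E\,U(S)\ge\mathbb E\big[2\langle t,Y\rangle-\|Y\|^2\big]\ge2\langle t,\mathbb EY\rangle-\|\mathbb EY\|^2-\sum_j\mathbb Ea_j^2. \tag{8}$$

**Part (a).** Give each of the $k$ draws weight $a_j=\|w_k\|_1/k$. The right side of (8) equals $f(k)$. Apply (7).

**Part (b).** The first $k$ draws lie in $\mathrm{Top}_k$. Give them weights
$$a_j=\frac{\|w_{s_j}\|_1}{s_j}\,\mathbf 1\{s_j\ge2ke^{-2}\}.$$
Let $\rho(ds)=ds/(2s)$ on $[2ke^{-2},2k]$. This is a probability measure, and
$$\mathbb EY=\int Gw_s\,\rho(ds),\qquad \sum_{j\le k}\mathbb Ea_j^2=\int\frac{\|w_s\|_1^2}{s}\,\rho(ds).$$
By (8) and Jensen's inequality,
$$\mathbb E\,U(\mathrm{Top}_k)\ge\int f(s)\,\rho(ds). \tag{9}$$
Insert (7) and apply Jensen's inequality again:
$$\frac{\mathbb E\,U(\mathrm{Top}_k)}{U_k^*}\ge\frac12\int_{2e^{-2}}^2\frac{\gamma\,dr}{1+\gamma r}\ge\frac{(1-e^{-2})\gamma}{1+(1+e^{-2})\gamma}\ge\frac45\cdot\frac\gamma{1+\gamma}.$$
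The last step uses $\gamma\le1$. At $\gamma=1$, the integral expression equals $\frac12\ln\frac3{1+2e^{-2}}>0.429$.

**Part (c).** For every $w\ge0$,
$$f(s)\ge\|t\|^2-\|t-Gw\|^2-\|w\|_1^2/s.$$
Insert this in (9), which holds for any $\gamma_k$, and use
$$\int s^{-1}\rho(ds)=\frac{e^2-1}{4k}<\frac{1.6}{k}.\qquad∎$$

## D Proof of Theorem 4.3

We use the following result. The sets in its reduction have equal size by construction.

**Theorem D.1 (Feige, 1998, Thm. 5.3 and its proof).** *Fix $\epsilon>0$. Given an integer $k$ and subsets $A_1,\dots,A_N$ of a finite set $X$, each of size $|X|/k$, it is NP-hard to distinguish these cases:*

- *Yes: some $k$ of the subsets partition $X$.*
- *No: no $k$ of them cover more than $(1-1/e+\epsilon)|X|$ elements.*

Define the overlap matrix $O_{ij}=k|A_i\cap A_j|/|X|$. It is the Gram matrix of the normalized indicator vectors. It has unit diagonal and nonnegative entries. For nonzero $w\ge0$, put
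$$q(w)=\frac{k\,w^\top Ow}{\|w\|_1^2}.$$
By Cauchy–Schwarz, $q(w)\ge1$, with equality for the indicator of a partition.

**Lemma D.2.** *Fix $\delta\in(0,1)$. Suppose a randomized polynomial-time algorithm, on every Yes instance, finds with constant probability a nonzero $w\ge0$ with at most $k$ nonzero entries and $q(w)\le2-\delta$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Normalize $\|w\|_1=k$. Sparsity and the bound on $q$ give $k\le\|w\|_2^2\le2k$, and hence
$$\sum_{i\ne j}w_iw_jO_{ij}\le(1-\delta)k.$$

Let $\theta=\delta/4$. Select each $A_i$ independently with probability $p_i=\min\{\theta w_i,1\}$. Because $(r-1)_+\le r^2/4$, the number $z=\sum_ip_i/k$ lies in $[\theta-\theta^2/2,\theta]$.

Let $J\le k$ be the number of selected sets and $Z$ the uncovered fraction. Bonferroni's inequality gives
$$\mathbb EZ\le1-z+\tfrac12\theta^2(1-\delta).$$
Also,
$$e^{-z}\ge1-z+\tfrac12z^2-\tfrac16z^3\ge1-z+\tfrac12\theta^2-\tfrac23\theta^3.$$
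Together these imply $\mathbb EZ\le e^{-z}-\delta^3/48$.

Now add $k-J$ sets greedily. In a Yes instance, each addition covers at least a $1/k$ fraction of what remains. The final uncovered fraction is therefore at most $Ze^{J/k-1}$. Since
$$e^{J/k-1}\le e^{z-1}+|J/k-z|,\qquad \mathbb E|J/k-z|\le k^{-1/2},$$
its expectation is at most
$$\frac1e-\frac{\delta^3}{48e}+\frac1{\sqrt k}.$$

For $k$ above a constant depending on $\delta$, this is at most $1/e-\delta^3/200$. By Markov's inequality, with constant probability we obtain a cover exceeding the No bound for $\epsilon=\delta^3/400$. Such a cover can be verified and never exists in a No instance. Smaller $k$ are handled by enumeration. Repetition gives an RP algorithm for the problem in Thm. D.1. ∎

**Part (a).** We may assume $k\ge2$. Multiply the constant component of each normalized indicator vector by $\sqrt\gamma$. The resulting Gram matrix is
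$$K_0=O-\frac{1-\gamma}{k}\mathbf 1\mathbf 1^\top.$$
A target in the constant direction realizes $\beta=\mathbf 1$. For $w\ge0$, the bound $q(w)\ge1$ gives
$$w^\top K_0w\ge\gamma\,w^\top Ow\ge\gamma\|w\|_2^2.$$
The diagonal entries of $K_0$ are equal and at most $1$. Normalizing the gradients therefore gives $\gamma_k\ge\gamma$ and leaves $U$ unchanged.

Optimizing the scale of $w$ shows that, for nonempty $S$,
$$U(S)=\max_{0\ne w\ge0,\ \operatorname{supp}w\subseteq S}\frac{k}{q(w)-1+\gamma}.$$
In a Yes instance, $U_k^*=k/\gamma$. Since $U(S)/U_k^*\le1$, the hypothesized algorithm achieves a ratio of at least $\frac\gamma{1+\gamma}+\frac\eta2$ with probability at least $\eta/2$. The optimal weights on its output can be computed in polynomial time. They satisfy $q(w)\le2-\delta$ for a constant $\delta=\delta(\gamma,\eta)>0$. Lemma D.2 applies.

**Part (b).** Take $K=O$ and $\beta=2\cdot\mathbf 1$. In a Yes instance, $\mathrm{OPT}_k\ge(3/2-\sigma)k$. Put $\eta=(1/2-\sigma)/2>0$.

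Since $u(S)\le2k$, the hypothesized algorithm finds with constant probability a set with $u(S)\ge(1+\eta)k$. Writing $r=k/|S|$, this set satisfies
$$q(\mathbf 1_S)\le4r-2(1+\eta)r^2\le\frac2{1+\eta}.$$
Lemma D.2 applies again. ∎
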